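# A sublinear memory algorithm for Baum-Welch training of pair hidden Markov models

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Baum-Welch training of a pair hidden Markov model sums over all alignments of two sequences of length $L$. The algorithm of Miklós and Meyer does this while keeping one slice of the dynamic programming table, that is, $O(L)$ numbers. The best known polynomial-time methods for such sums save only a further factor $L^{o(1)}$.

**Methods and results:** For all constants $\varepsilon,c>0$, we give a deterministic polynomial-time algorithm which uses $O(L^\varepsilon)$ bits of memory. It calculates the likelihood, the posterior probabilities and the Baum-Welch update with relative error $L^{-c}$, for all input sequences. It applies to every pair or profile model whose transition probabilities are bounded below by a positive constant, and to the usual affine-gap model. A simpler randomised version reaches any fixed accuracy in $O(L^{5/6}\log L)$ words of memory and $O(L^{7/3})$ time. We also show that extending the $O(L^\varepsilon)$ bound to arbitrary models, to exact values or to Viterbi decoding would give the same bound for reachability in general directed graphs.

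**Conclusions:** The standard probabilistic alignment models can be trained in polynomial time with less memory than any fixed power of the sequence length.

## Background

Pair hidden Markov models (pair-HMMs) and profile HMMs are the basic probabilistic models of sequence alignment [1,2]. When reliable alignments are not available, their parameters are estimated by Baum-Welch training [3]. Each iteration requires sums over all paths through a table with about $L^2$ positions.

The memory needed for these sums has been reduced in two ways.

(1) Most of the table can be discarded. Checkpointing [4] keeps $O(\log L)$ slices. Miklós and Meyer [5] keep a constant number, which matches Hirschberg's bound for a single best alignment [6]. Lam and Meyer [7] obtained similar results for other training methods. For a pair-HMM, one slice still holds order $L$ numbers.

(2) Parts of a slice can be recalculated when they are needed. Savitch's recursion [8] uses very little memory but takes $L^{O(\log L)}$ time. In polynomial time, Kiyomi, Horiyama and Otachi [9] find the best path score in a grid using $L/2^{\Omega(\sqrt{\log L})}$ memory. Chmel et al. [10] reach this bound for the weighted sum of all paths, even when almost all of the memory is borrowed and has to be restored. Chakraborty and Tewari [11] use $O(L^\varepsilon)$ memory to decide whether a layered planar graph has a path between two given nodes. They do not sum over paths, and the graph of a pair-HMM is not planar.

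We know of no earlier polynomial-time algorithm with $O(L^{1-\varepsilon})$ memory that determines the likelihood of the standard three-state pair-HMM even within a constant factor. Our main result, Theorem 5, performs the whole Baum-Welch update in $O(L^\varepsilon)$ memory.

## Methods and results

### Baum-Welch training of pair-HMMs

A pair-HMM has $M$ states. *Start* and *End* are silent. Every other state is either a match state, which reads one letter from each of the sequences $X$ and $Y$, or a gap state, which reads one letter from only one of them. There are thus two kinds of gap state. The transition probabilities are $T_{i,j}$ and the emission probabilities are $E_j(\cdot)$. They may depend on the position in the table. This includes profile HMMs, for which $Y$ is the list of profile columns.

Let $|X|,|Y|\le L$ and $N=|X|+|Y|$. The position reached after reading $n_X$ and $n_Y$ letters has *layer* $n_X+n_Y$ and *height* $n_X-n_Y$. An *ordinary node* is a position together with a state, where *Start* occurs only at the origin.

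A step from state $i$ to state $j$ has weight $T_{i,j}E_j(\cdot)$. A gap step advances one layer and changes the height by $\pm1$. A match step advances two layers at constant height. We divide it into two edges by an *auxiliary node* labelled $j$ and give the second edge weight 1. Layer and height have equal parity at ordinary nodes and different parity at auxiliary nodes. Paths use only edges of positive weight.

Number the nodes of each layer $1,\dots,w$, first by height and then by state. We take $w=(2L+1)M$ and leave unused nodes isolated. Let $B_t$ be the matrix of edge weights from layer $t-1$ to layer $t$, and put
$$G_{s,t}=B_{s+1}\cdots B_t .$$
The row sums of these matrices are at most 1.

Let the row vector $f_0$ indicate the start node, and let the column vector $b_N$ hold the probabilities $T_{i,End}$ at the final position. The forward values, backward values and likelihood are
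$$f_t=f_0G_{0,t},\qquad b_t=G_{t,N}b_N,\qquad P(X,Y)=f_Nb_N .$$
For a transition or emission parameter $\phi$, let $B_t^\phi$ retain the edges of $B_t$ that use $\phi$, and put
$$C(\phi)=\sum_{t=1}^N f_{t-1}B_t^\phi b_t. \tag{1}$$
For a transition into *End*, $C(\phi)$ is instead the corresponding term of $f_Nb_N$. The expected number of uses of $\phi$ is $C(\phi)/P(X,Y)$. The Baum-Welch update adds these numbers over the training pairs and normalises them within each distribution. The posterior probability of node $x$ in layer $t$ is $f_t(x)b_t(x)/P(X,Y)$.

We consider two classes of models, each with a constant $\theta>0$.

- **Fully connected models.** Every transition between emitting states has probability at least $\theta$. The emission probabilities are arbitrary and may vanish.
- **Hub models.** All emission probabilities, and all non-zero transition probabilities between emitting states, are at least $\theta$. Some match state $H$ has transitions to and from every emitting state. Every gap state has a transition to every gap state of its own kind, including itself.

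The first class includes the profile architecture of [2]. The second includes the affine-gap pair-HMM of [1], in which an insertion cannot be adjacent to a deletion.

The input is read-only and has size polynomial in $L$, with rational parameters. The output is write-only, and we count working memory. We write $a\approx_\eta b$, and say that $a$ has *error* $\eta$, if
$$e^{-\eta}b\le a\le e^\eta b .$$
For vectors and matrices, this and all other inequalities are meant entry by entry. Sums of non-negative terms preserve the error, and errors add under products and quotients.

### Baum-Welch training using one slice

The forward algorithm needs only $f_{t-1}$ in order to calculate $f_t$. Miklós and Meyer [5] observed that Equation 1 can be evaluated in the same scan. In our notation, their recursion is
$$c_0=0,\qquad c_t=c_{t-1}B_t+f_{t-1}B_t^\phi,\qquad C(\phi)=c_Nb_N. \tag{2}$$
For a fixed model this takes $O(L^2)$ time and stores $O(L)$ numbers. To use less memory, we have to avoid storing $f_t$ itself.

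### Baum-Welch training using the new algorithm

The new algorithm rests on three observations.

- Two paths that cross can exchange their endings while losing only a constant factor in probability.
- The table can therefore be divided into narrow, branching channels, so that everything entering a channel from outside is accounted for by a small weighted sample of nodes.
- A channel is a narrower instance of the same problem and can be divided again.

We begin with the first observation. Let $\kappa,D\ge1$, with $D$ an integer. A non-negative matrix $A$, indexed by intervals of integers, is called *$(\kappa,D)$-ordered* if
$$A(x,y')\,A(x',y)\le\kappa\,A(x,y)\,A(x',y')\quad\text{whenever } x'-x\ge D,\ y'-y\ge D. \tag{3}$$
This property passes to the transpose and to restrictions to subintervals. For $\kappa=D=1$ it is total positivity of order two [12]. The next proof adapts the path exchange of Karlin and McGregor [13].

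**Theorem 1:** Every matrix $G_{s,t}$ is $(\kappa,6M)$-ordered, with $\kappa=\theta^{-2}$ for a fully connected model and $\kappa=5\theta^{-20}$ for a hub model.

**Proof:**

(1) *Crossing paths meet.* The left side of Equation 3 is the total weight of all pairs of paths $Q:x\to y'$ and $Q':x'\to y$. It vanishes for $s=0$, so we may assume that *Start* does not occur.

Let $\Delta$ be the height of $Q'$ minus the height of $Q$. Then $\Delta\ge6$ in layer $s$ and $\Delta\le-6$ in layer $t$, and $\Delta$ changes by at most 2 per layer. A change from $1$ to $-1$ would require two gap steps. These start at ordinary nodes, whose heights have equal parity, so such a change is impossible.

There is therefore a first layer $n$ with $\Delta=0$, and $s+3\le n\le t-3$. Both nodes in this layer are ordinary. Otherwise both would be auxiliary, and $\Delta$ would have vanished in layer $n-1$.

(2) *Fully connected models.* Exchange the parts of the two paths after layer $n$. This gives paths $x\to y$ and $x'\to y'$ with the same emissions. Only two transitions change, so the weight is multiplied by at least $\theta^2$. The new paths still first meet in layer $n$, so the map is injective. Summing over all pairs proves the claim.

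(3) *Hub models.* Call $\tau\in[s,t-5]$ *switchable* for $(Q,Q')$ if there are paths from $Q(\tau)$ to $Q'(\tau+5)$ and from $Q'(\tau)$ to $Q(\tau+5)$. Here $Q(\tau)$ is the node of $Q$ in layer $\tau$.

The layer $n-2$ is switchable. To see this, follow $Q$ to the meeting point and continue along $Q'$. Suppose that this requires a forbidden transition $i\to j$. If one of $i,j$ is a match state, replace it by $H$. Otherwise they are gap states of different kinds, and we replace both steps by one step in $H$. Only layers $n-1,\dots,n+2$ are affected. The second connection is obtained in the same way.

Group the pairs $(Q,Q')$ by their first switchable layer $\tau$ and by their parts up to layer $\tau$ and from layer $\tau+5$ onwards. If these outer parts have weight $a$, the group has total weight at most $a$, because the entries of $G_{\tau,\tau+5}$ are at most 1. Joining the outer parts crosswise adds ten edges of weight at least $\theta^2$. It produces a pair of paths $x\to y$, $x'\to y'$ of weight at least $\theta^{20}a$.

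For the new pair, $\tau$ is switchable and no layer up to $\tau-5$ is. The new pair thus leaves at most five possibilities for $\tau$, and together with $\tau$ it determines the group. Summing over the groups proves the claim. $\Box$

The next theorem is the central step. For best paths in planar grids, it is well known that optimal predecessors vary monotonically [14]. In a sum, all predecessors contribute. We assign each node to the interval containing a median predecessor, after a monotone correction, and show that one small sample accounts for the remaining predecessors of all nodes at once. The sample is obtained by sensitivity sampling [15], made deterministic by a pessimistic estimator [16].

**Theorem 2:** Let $A$ be $(\kappa,D)$-ordered with at most $w$ rows and columns. Let its rows be divided into consecutive non-empty intervals $I_1,\dots,I_p$, let $u\ge0$ be a row vector, and let $0<\eta\le1$. There are a non-decreasing map $\pi$ from the columns to $\{1,\dots,p\}$ and a vector $\omega\ge0$ with $O((\kappa Dp/\eta)^2\log 2w)$ non-zero entries such that, for every column $y$,
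$$\sum_{x\in I_{\pi(y)}}u(x)A(x,y)+\sum_{x\notin I_{\pi(y)}}\omega(x)A(x,y)\ \approx_\eta\ (uA)(y). \tag{4}$$

**Proof:**

(1) *The map $\pi$.* Call $y$ *live* if $(uA)(y)>0$. A live column defines a probability distribution
$$K_y(x)=\frac{u(x)A(x,y)}{(uA)(y)} .$$
Choose $\mu(y)$ so that $K_y$ gives mass at least $1/3$ to each of $I_1\cup\dots\cup I_{\mu(y)}$ and $I_{\mu(y)}\cup\dots\cup I_p$. The first index at which the cumulative mass reaches $1/2$ is such a choice. Put $\mu(y)=1$ for the other columns, and let
$$\pi(y)=\max_{y'\le y}\mu(y').$$

If $\pi^{-1}(i)$ contains live columns, let $y_i^-$ and $y_i^+$ be the first and the last of them. Clearly $\mu(y_i^+)\le i$. We also have $\mu(y_i^-)=i$. This is immediate for $i=1$. For $i>1$, the first column of $\pi^{-1}(i)$ has $\mu=i$ and is therefore live.

(2) *A common bound on the outside contributions.* Let $S$ consist of the live columns at distance less than $D$ from some $y_i^\pm$. Let $W$ consist of the rows at distance less than $D$ from an endpoint of some $I_i$. Each set has at most $4Dp$ elements. Define
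$$\rho(x)=3\kappa\sum_{y\in S}K_y(x)+\mathbf 1[x\in W],\qquad Z=\sum_x\rho(x).$$
Then $1\le Z\le16\kappa Dp$. We claim that
$$K_y(x)\le\rho(x)\qquad\text{for all live } y \text{ and all } x\notin I_{\pi(y)}. \tag{5}$$
This is clear if $y\in S$ or $x\in W$. Otherwise put $i=\pi(y)$ and distinguish two cases.

(i) $x$ lies to the left of $I_i$. Then $y-y_i^-\ge D$, and $x'-x\ge D$ for all $x'\in I_i\cup\dots\cup I_p$. Equation 3 gives
$$K_y(x)\,K_{y_i^-}(x')\le\kappa\,K_{y_i^-}(x)\,K_y(x').$$
Summing over these $x'$ yields $K_y(x)/3\le\kappa K_{y_i^-}(x)$.

(ii) $x$ lies to the right of $I_i$. The same argument with $y_i^+$ and $x'\in I_1\cup\dots\cup I_i$ yields $K_y(x)/3\le\kappa K_{y_i^+}(x)$.

As $y_i^\pm\in S$, this proves Equation 5.

(3) *The sample.* For live $y$ and $\rho(x)>0$, put
$$\psi_y(x)=\mathbf 1[x\notin I_{\pi(y)}]\,K_y(x)/\rho(x)\in[0,1].$$
If $x$ has distribution $\rho/Z$, the mean of $Z\psi_y(x)$ is the mass of $K_y$ outside $I_{\pi(y)}$. Let $\xi_y$ be $\psi_y$ minus its mean, and put
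$$\lambda=\frac{\eta}{128\kappa Dp},\qquad m=\big\lceil\lambda^{-2}\lceil\log_2 2w\rceil\big\rceil .$$
Choose $x_1,\dots,x_m$ in turn, taking for $x_n$ the first row in the support of $\rho$ that minimises
$$\Phi_n=\sum_{y\text{ live}}\Big(\prod_{l\le n}\big(1+\lambda\xi_y(x_l)\big)+\prod_{l\le n}\big(1-\lambda\xi_y(x_l)\big)\Big).$$
The average of $\Phi_n$ over $x_n$ with distribution $\rho/Z$ is $\Phi_{n-1}$. Hence $\Phi_m\le\Phi_0\le2w$. All the products are positive, and $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$. For each live $y$ it follows that
$$\Big|\frac1m\sum_l\xi_y(x_l)\Big|\le\lambda+\frac{\ln 2w}{m\lambda}\le2\lambda\le\frac{\eta}{4Z}. \tag{6}$$

If $x$ has been chosen $n_x>0$ times, set
$$\omega(x)=\frac{Z\,n_x\,u(x)}{m\,\rho(x)},$$
and set $\omega(x)=0$ otherwise. By Equation 6, the ratio of the two sides of Equation 4 lies in $[1-\eta/4,1+\eta/4]$ for every live $y$. For the other columns both sides vanish, because $\omega(x)>0$ implies $u(x)>0$. The error is thus at most $\eta/2$, and Equation 4 remains true if $\omega$ is rounded with error $\eta/2$. $\Box$

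To count memory in bits, we use the following result [17]: iterated sums, iterated products and quotients of integers can be calculated in memory logarithmic in the input length. Consider an expression of bounded depth, built from polynomially long sums and products, quotients and comparisons of rationals with polynomially many bits. Any bit of its exact value can then be obtained in polynomial time and $O(\log L)$ additional memory, by requesting bits of the operands whenever they are needed. Every choice in the proof of Theorem 2 can be made by looping over such expressions.

We store only indices and *short numbers* $a2^e$, where the integers $a$ and $e$ have $O(\log L)$ bits. A non-negative rational with polynomially many bits can be rounded to a short number with any prescribed inverse polynomial error. Conversely, a short number is a rational with polynomially many bits. All recursions below have constant depth, so these sizes remain polynomial.

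Fix $0<\gamma\le1$ and put $k=\lceil L^\gamma\rceil$. In the next two theorems, $w,\kappa,D$ and $1/\eta$ are at most polynomial in $L$. Input entries are rationals with polynomially many bits, supplied by a subroutine whose own cost is not counted.

A *chain* of length $\ell\le k$ consists of

- intervals $V_0,\dots,V_\ell\subseteq\{1,\dots,w\}$,
- $(\kappa,D)$-ordered matrices $A_t$ on $V_{t-1}\times V_t$, and
- source vectors $g_t\ge0$ on $V_t$.

Its *width* is $\max_t|V_t|$.

**Theorem 3:** For every constant integer $d\ge1$, there is a deterministic procedure $\mathrm{Solve}_d$ which assigns vectors $v_0,\dots,v_\ell$ to each chain of width at most $k^d$, with the following properties.

(a) $v_0\approx_\eta g_0$, and $v_t\approx_{d\eta}v_{t-1}A_t+g_t$ for $t\ge1$.

(b) $v_t$ depends only on the part of the chain with indices up to $t$.

(c) Any entry $v_t(y)$ is calculated in polynomial time and $O(\kappa^2D^2k^5\eta^{-2}\log^2L)$ bits.

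**Proof:** For $d=1$, run the recursion in (a), round each entry with error $\eta$, and keep two consecutive vectors. Now let $d>1$.

(1) *Construction.* We divide each $V_t$ into intervals of size at most $k^{d-1}$, called *cells*. Each cell of $V_t$, $t\ge1$, has one *parent* cell in $V_{t-1}$. We store the cells, their parents and one sparse vector $\omega_{t-1}$ for each step. The vectors $v_t$ are not stored.

Suppose that this information is known up to index $t$. A cell $J$ of $V_t$ has a unique line of ancestors $J_0,\dots,J_t=J$. Its *channel* is the chain on these intervals, with the restricted matrices $A_s$ and the sources
$$g_0^J=g_0|_{J_0},\qquad g_s^J(y)=g_s(y)+\sum_{x\notin J_{s-1}}\omega_{s-1}(x)A_s(x,y). \tag{7}$$
The channel has width at most $k^{d-1}$. We *define* $v_t|_J$ as the last vector that $\mathrm{Solve}_{d-1}$ assigns to it.

It remains to choose the stored information. Cut every $V_t$ into at most $k$ consecutive *pieces* of size at most $k^{d-1}$. The cells of $V_0$ are its pieces. To pass from $t-1$ to $t$, apply Theorem 2 to $A_t$, the cells $I_i$ of $V_{t-1}$ and $u=v_{t-1}$. This gives $\pi$ and a rounded vector $\omega_{t-1}$. The cells of $V_t$ are the non-empty intersections of its pieces with the intervals $\pi^{-1}(i)$. A cell within $\pi^{-1}(i)$ has parent $I_i$.

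(2) *Correctness.* The construction up to index $t$ uses no later data, which proves (b). The claim about $v_0$ follows by induction on $d$.

Let $y$ lie in a cell $J$ of $V_t$ with parent $I$. Removing the last step from the channel of $J$ leaves exactly the channel of $I$. By property (b) of $\mathrm{Solve}_{d-1}$, the penultimate vector on the channel of $J$ is therefore $v_{t-1}|_I$. Property (a) of $\mathrm{Solve}_{d-1}$ and Equations 7 and 4 now give
$$v_t(y)\ \approx_{(d-1)\eta}\ \sum_{x\in I}v_{t-1}(x)A_t(x,y)+g_t^J(y)\ \approx_\eta\ (v_{t-1}A_t)(y)+g_t(y).$$
This proves (a).

(3) *Memory and time.* Each step adds at most $k-1$ cells, so every $V_t$ has $O(k^2)$ cells. Each $\omega_t$ thus has $O(\kappa^2D^2k^4\eta^{-2}\log L)$ non-zero entries, and the information for all steps fits within the bound in (c).

Whenever an entry of some $v_t$ is needed, we run $\mathrm{Solve}_{d-1}$ afresh and then release its memory. There are polynomially many such calls. Their requests for input are answered by Equation 7, which uses only stored information and the input of $\mathrm{Solve}_d$. Hence at most one instance of each of $\mathrm{Solve}_1,\dots,\mathrm{Solve}_d$ is active at a time. As $d$ is constant, (c) follows. $\Box$

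The memory in Theorem 3 grows with $\eta^{-2}$, so the theorem cannot be used directly for very small errors. We remove this dependence by Richardson iteration, which Ahmadinejad et al. [18] used to reduce additive errors of matrix powers in small memory. Here we need relative errors, since the entries may be exponentially small.

**Theorem 4:** Let $A_1,\dots,A_\ell$, $\ell\le k$, be $(\kappa,D)$-ordered $w\times w$ matrices. For every constant $c$, any entry of $A_1\cdots A_\ell$ can be calculated deterministically, as a short number with error $L^{-c}$, in polynomial time and $O(\kappa^2D^2k^{11}\log^2L)$ bits.

**Proof:** Let $\mathcal A$ be the block matrix, indexed by $0,\dots,\ell$, with $A_t$ in block $(t-1,t)$ and zeros elsewhere. Then $F=(I-\mathcal A)^{-1}$ has blocks $F_{s,t}=A_{s+1}\cdots A_t$ for $s\le t$, and zero blocks below the diagonal.

Choose a constant $d$ with $k^d\ge w$, and put
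$$\alpha=\frac1{4k(k+1)},\qquad\eta=\frac{\alpha}{(k+1)d}.$$
Apply Theorem 3 to $A_{s+1},\dots,A_t$, with a unit vector as the first source and all other sources zero. This gives access to the entries of a fixed matrix $\tilde F\approx_\alpha F$, within the stated memory. In particular, $|\tilde F-F|\le2\alpha F$.

Put $R=I-(I-\mathcal A)\tilde F=(I-\mathcal A)(F-\tilde F)$. Since $\mathcal AF=F-I\le F$, we have $|R|\le4\alpha F$. Moreover $\tilde F=F(I-R)$, so
$$F':=\tilde F\,(I+R+\dots+R^{r-1})=F-FR^r .$$
Block $(s,t)$ of $F^{r+1}$ is a sum over all $s\le t_1\le\dots\le t_r\le t$, and every term equals $F_{s,t}$. Hence $F^{r+1}\le(k+1)^rF$, and
$$|F'-F|\le(4\alpha)^rF^{r+1}\le k^{-r}F .$$
A constant $r$ makes the error smaller than $L^{-c}/2$. Each entry of $F'$ is then an expression of bounded depth in the entries of $\tilde F$ and $\mathcal A$. We evaluate it exactly and round the result. $\Box$

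We can now prove the main result. The remaining step is a recursion of constant depth over the layers, of the kind used for reachability in [11].

**Theorem 5:** Fix $\varepsilon,c,\theta>0$ and $M$. There is a deterministic algorithm which, for every fully connected or hub model with these constants and all sequences of length at most $L$, runs in time polynomial in $L$ and uses $O(L^\varepsilon)$ bits of memory. With error $L^{-c}$, it calculates $P(X,Y)$, all forward and backward values and, whenever they are defined, the posterior probabilities, expected counts and updated parameters.

**Proof:** We may assume that $\varepsilon\le1$ and that $L$ is large. Take $\gamma=\varepsilon/12$, $\beta=L^{-c-3}$, $D=6M$ and an integer $\kappa$ for which Theorem 1 holds. Let $h$ be the least integer with $k^h\ge2L$. It is bounded by a constant, and $k^h\le2L^2$.

(1) For $j=0,\dots,h$ we construct a procedure which returns the entries of every $G_{s,t}$ with $t-s\le k^j$, with error $\delta_j$, where
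$$\delta_0=0,\qquad\delta_j=k\delta_{j-1}+\beta .$$
These errors satisfy $\delta_j\le k^j\beta\le2L^{-c-1}$.

For $j=0$ the entries are obtained directly from the input. For $j>0$, divide $[s,t]$ into at most $k$ parts of length at most $k^{j-1}$. Procedure $j-1$ is deterministic, so it defines one fixed matrix for each part. The exact matrices are $(\kappa,D)$-ordered by Theorem 1. Their approximations are $(2\kappa,D)$-ordered because $e^{4\delta_{j-1}}\le2$. Theorem 4 multiplies the approximations with an additional error $\beta$, as required.

(2) Each level makes polynomially many calls to the level below and adds $O(\kappa^2M^2k^{11}\log^2L)=O(L^\varepsilon)$ bits. There are constantly many levels.

(3) Procedure $h$ gives the forward values, backward values and likelihood with error $\delta_h$. By Equation 1, the expected counts have error $3\delta_h$, as do the posterior probabilities. Summing over training pairs does not increase the error, and normalising at most doubles it. Since $6\delta_h\le12L^{-c-1}$, the results can be rounded and written out one at a time with error $L^{-c}$. $\Box$

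### Trading memory for time

The degree of the polynomial in Theorem 5 depends on $\varepsilon$ and $c$ and is large. A single level of channels already gives a polynomial saving in memory at a much smaller cost in time. In this section we count operations on words of $O(\log L)$ bits.

**Theorem 6:** Fix a fully connected or hub model with position-independent parameters, and fix $0<\delta\le1$. For every integer $2\le k\le L^{1/6}$, a randomised algorithm calculates $P(X,Y)$ and all expected counts in $O(L/k+k^5\log L)$ words and $O(k^2L^2)$ time. With probability at least $1-1/L$, all results have error $\delta$.

**Proof:**

(1) *Sweeps.* Divide the layers into at most $k$ strips of length at most $\lceil2L/k\rceil$, with matrices $A_t$. These are ordered by Theorem 1. They vanish unless $|x-y|=O(L/k)$, because an edge changes the height by at most 1. The forward recursion therefore multiplies a vector supported on an interval of length $O(L/k)$ by $A_t$ in $O(L^2/k^2)$ time and $O(L/k)$ words. The same holds for the transpose. We call either operation a *sweep*.

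(2) *Scans.* Use the construction of Theorem 3 with $g_0=f_0$, no other sources, pieces of size $\lceil w/k\rceil$ and $\eta=\delta/(20(k+1))$. Solve the channels directly by sweeps. To advance from $J_{s-1}$ to $J_s$, take the $O(L/k)$ rows that can reach $J_s$. Fill them with $v_{s-1}$ inside $J_{s-1}$ and with $\omega_{s-1}$ outside it, and perform one sweep.

A cell costs at most $k$ sweeps, and there are $O(k^2)$ cells. A *scan*, which lists $v_t$ from left to right, therefore costs $O(k^3)$ sweeps, or $O(kL^2)$ time.

(3) *Choosing $\pi$ and $\rho$.* Scan $u=v_{t-1}$ while keeping a window with the $O(L/k)$ entries that can reach the current piece of $V_t$. One sweep gives $uA_t$ on this piece. One further sweep for each cell meeting the window gives the cumulative masses, and hence $\mu$ and $\pi$. Every cell meets $O(1)$ windows, so this takes $O(k^2)$ sweeps in all.

In a further scan, one transposed sweep for each of the $O(k^2)$ columns near some $y_i^\pm$ gives the distributions $K_y$, $y\in S$. This lists $\rho$ from left to right and gives $Z$.

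(4) *Sampling.* Instead of minimising $\Phi$, draw $x_1,\dots,x_m$ independently from $\rho/Z$. To do so, sort $m$ uniform random numbers and list $\rho$ once more. Each $\psi_y$ lies in $[0,1]$ and has mean, and hence variance, at most $1/Z$. By Bernstein's inequality, the final bound $\eta/(4Z)$ in Equation 6 fails for a given $y$ with probability at most
$$2\exp\big(-m\eta^2/(40Z)\big).$$
Since $Z=O(k^2)$, a union bound over all columns and strips shows that $m=O(k^4\log L)$ suffices. The samples occupy $O(k^5\log L)$ words in total. Each strip needs a constant number of scans, so the total time is $O(k^2L^2)$.

(5) *Rounding.* Sweeps only add non-negative numbers and multiply them by parameters. Mantissas of $O(\log L)$ bits therefore make their errors, and those of $K_y$, $\rho$ and $\omega$, smaller than any prescribed inverse polynomial. The calculated medians then satisfy the condition with $1/3$ in Theorem 2. The sampling distribution changes by an inverse polynomial amount in total variation, which we include in the failure probability. Each strip contributes error at most $2\eta$, so the forward vectors at the strip boundaries have error $\delta/10$.

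(6) *Expected counts.* Repeat the construction with the transposed matrices in reverse order to represent the backward vectors. For each strip, scan the forward vector at its beginning and the backward vector at its end together. Start Equation 2 from each piece of the forward vector, run it through the strip, and multiply the result by the backward values. By linearity, the sum over all pieces and strips approximates Equation 1. This needs $O(k)$ further sweeps per strip and parameter. The likelihood and the transitions into *End* are read from the last forward vector. The expected counts have error $3\delta/10$ plus a negligible rounding error. $\Box$

For a fixed model, one Baum-Welch iteration on a pair of sequences can thus be performed in

- $O(L^{1-a})$ words and $O(L^{2+2a})$ time for any $0<a<1/6$, with any fixed error,
- $O(L^{5/6}\log L)$ words and $O(L^{7/3})$ time, with any fixed error, or
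- $O(L^\varepsilon)$ bits and polynomial time, with error $L^{-c}$.

### Limits of the result

Theorem 5 restricts the transitions, allows a small error, and concerns the sum over paths rather than the best path. Removing any one of these restrictions would settle a general problem about memory. The encoding below follows the idea behind Sudborough's complete linear context-free language [19].

**Theorem 7:** Suppose that one of the following tasks can be solved in polynomial time and $O(L^\varepsilon)$ memory for every $\varepsilon>0$:

(i) deciding whether $P(X,Y)>0$, for every fixed pair-HMM;

(ii) calculating the probability of the Viterbi path, for every fixed fully connected model;

(iii) calculating $P(X,Y)$ exactly for fully connected models given in the input, for every fixed $M$ and $\theta$.

Then reachability in directed graphs with $n$ vertices can be decided in polynomial time and $O(n^\varepsilon)$ memory for every $\varepsilon>0$.

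**Proof:**

(1) Add a loop at each vertex and take $n$ layered copies of the graph. We may then assume that the vertices have binary names and that each edge $(u,v)$ has $u<v$. Let $s$ be the source and $t$ the target. Write each edge as a record `#u;v;`, and let $\Lambda$ list the records in order of $u$. Let $X$ be $\Lambda$ followed by `!t;`, and let $Y$ be `s;` followed by $X$.

Consider a fixed non-deterministic automaton with one forward-moving head on each sequence, in which each move reads one letter. One head stands before the name of the current vertex, initially $s$. The other skips to a record of its choice, and the two heads check that its first name is the current vertex. If the record begins with `!`, they skip to the ends and accept. Otherwise its second name becomes the current vertex and the heads exchange roles. The edges of any path occur in order in $\Lambda$, so the automaton accepts exactly when $t$ is reachable from $s$.

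(2) Let the automaton have $q$ moves, and put $a=1/(q+2)$. Make each move a gap state that emits its letter with probability 1. Among these states, *Start* and *End*, give a transition probability $a$ if the automaton permits that succession, and probability $za$ otherwise, where $0\le z\le1$. Send the remaining probability, which is at least $a$, to one more gap state. This state emits only an unused letter and has uniform outgoing transitions. For $z\ge1/2$ the model is fully connected with $\theta=a/2$.

A state path for $(X,Y)$ with $r$ forbidden successions has probability $a^{N+1}z^r$. Each of the following is therefore equivalent to reachability:

(i) $P(X,Y)>0$ at $z=0$;

(ii) the Viterbi probability at $z=1/2$ equals $a^{N+1}$;

(iii) the polynomial $z\mapsto P(X,Y)$ has a non-zero constant term.

The polynomial has degree at most $N+1$, so its constant term follows by Lagrange interpolation from $N+2$ exact values at equally spaced points of $[1/2,1]$.

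(3) The length $L$ is polynomial in $n$. Producing the sequences and performing the final tests requires only logarithmic memory when intermediate results are recalculated on demand. $\Box$

The best known polynomial-time algorithm for directed reachability uses $n/2^{\Theta(\sqrt{\log n})}$ memory [20]; see also [10].

## Discussion and Conclusions

Miklós and Meyer reduced the memory of Baum-Welch training to that of one slice of the table. For single sequences this removes the dependence on sequence length, but for pair-HMMs it leaves a linear requirement. Theorem 5 replaces this by $O(L^\varepsilon)$ for every $\varepsilon>0$ while keeping the time polynomial. Theorem 6 shows that a polynomial saving is possible with a time exponent arbitrarily close to 2.

Unlike banding or beam pruning, the algorithms make no assumption about the sequences. Repeats, long gaps and many competing alignments are all allowed. Every forward and backward value is obtained with small relative error, however improbable its node may be.

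Theorem 7 points to a difference between summing and maximising. In a sum, a constant loss at a crossing only enlarges the sample by a constant factor. In a maximum, the same loss can decide which path wins, and this suffices to encode general reachability. Unless directed reachability has far better algorithms than are known, there are models for which polynomial-time Baum-Welch updates need less memory than exact Viterbi decoding.

The results are asymptotic, and the algorithms have not been implemented. The constants grow as $\theta$ decreases. The bound $\theta$ has to hold in each iteration, which can be ensured by imposing a floor on the trained parameters. Models with many forbidden transitions, such as comparative gene finders, are covered only if Equation 3 can be established for them. It remains open whether polylogarithmic memory suffices in polynomial time, and whether polynomial savings are possible for three or more sequences or for general stochastic context-free grammars.
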